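\documentclass[11pt]{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ve}{\varepsilon}
\newcommand{\ran}{\operatorname{range}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bT}{\mathbf{T}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\rr}{\mathrm{r}}
\newcommand{\rc}{\mathrm{c}}

\title{A short convergence proof for the extended block row sampling iterative algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

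\begin{document}
\maketitle

\begin{abstract}
The extended block row sampling iterative algorithm of Du and Sun is a pseudoinverse-free randomized solver for linear systems of any shape and rank, consistent or not. Their main theorem gives an explicit linear rate for its mean square error. We derive this theorem, with the same constants and for the whole range of stepsizes, from the expansion of a single square. The expansion bounds the error after one step by a quadratic form. That form is automatically nonnegative, and its nonnegativity removes the cross term in one line. No auxiliary iterate and no prior convergence theorem are needed. The same inequality gives a smaller convergence factor, covers Gaussian sampling, and contains the tight bound for the randomized extended Kaczmarz algorithm.
\end{abstract}

\section{Introduction}

Randomized row-action algorithms solve a linear system
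$$\bA\bx=\bb,\qquad \mathbf 0\neq\bA\in\R^{m\times n},\quad \bb\in\R^m,$$
while reading only a few rows of $\bA$ at a time. The randomized Kaczmarz algorithm converges linearly for consistent systems \cite{sv}, but in general it only reaches a neighborhood of a least squares solution \cite{needell}. The randomized extended Kaczmarz (REK) algorithm of Zouzias and Freris \cite{zf} repairs this with a second sequence, which estimates the part of $\bb$ orthogonal to $\ran(\bA)$. For refinements and for block, sparse and adaptive variants, see \cite{du,dss,sltw,zhsx,dxyy}. Du and Sun \cite{ds} introduced the extended block row sampling iterative (EBRSI) algorithm, which admits general sampling matrices and two stepsizes. Their main theorem \cite[Theorem 11]{ds} shows that it converges linearly in mean square for every linear system.

Their proof, like those in \cite{zf,du,dss}, splits the error at an auxiliary iterate $\widehat\bx^k$, the point that would be computed if the second sequence had already converged. It makes three mean square estimates. The first is a separate theorem on consistent systems, which is applied to the second sequence. The other two bound the distances from $\widehat\bx^k$ to the true iterate and to the solution. The pieces are then joined by the triangle inequality and Young's inequality. We know of no other proof of the full statement.

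In this paper, we leave the error in one piece and make one mean square estimate (Lemma \ref{step}), which serves both sequences. The closest earlier argument is that of Sch\"opfer, Lorenz, Tondji and Winkler \cite[proof of Theorem 4.2]{sltw}. They also expand the error without splitting it, but for fixed blocks and at one prescribed stepsize, where the cross terms cancel. Related estimates, with a free parameter tied to the relaxation parameter, were obtained for noisy systems in \cite{tl} and for adaptive stepsizes in \cite[Theorem 3.4]{zhsx}. Our observation is that the cross term needs no estimate of its own at any admissible stepsize. The upper bound dominates a mean square and is therefore nonnegative, and this alone gives the exact constants of \cite{ds}. The way we use nonnegativity is borrowed from the textbook proof of the Cauchy--Schwarz inequality.

{\it Main theoretical results}. Write
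$$\bx_\star^0:=\bA^\dag\bb+(\bI-\bA^\dag\bA)\bx^0,\qquad \bb_\perp:=(\bI-\bA\bA^\dag)\bb$$
for the least squares solution nearest to the initial guess $\bx^0$ and for its residual.
\begin{itemize}
\item[(1)] We give a short, self-contained proof of the Du--Sun theorem on the convergence of the EBRSI algorithm to $\bx_\star^0$. The whole argument consists of Lemma \ref{step} and the proof of Theorem \ref{main}.
\item[(2)] The same lemma yields a smaller convergence factor (Theorem \ref{sharp}) and applies to unbounded sampling matrices (Section \ref{gauss}).
\item[(3)] The other results listed as main results in \cite{ds} follow from the same expansion (Section \ref{plain}).
\end{itemize}

{\it Organization of the paper}. Section \ref{ext} treats the EBRSI algorithm and two of its special cases. Section \ref{plain} treats the algorithms with a single sequence, and Section \ref{end} concludes. Appendix \ref{app} covers the Gauss--Seidel form of the extended algorithm.

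{\it Notation}. The symbol $\|\cdot\|$ stands for the Euclidean norm of a vector and the spectral norm of a matrix, and $\E$ for expectation. The Moore--Penrose pseudoinverse of $\bA$ is $\bA^\dag$, and $\sigma$ is the smallest nonzero singular value of $\bA$, hence also of $\bA^\top$. We take for granted that $\ran(\bA^\dag)=\ran(\bA^\top)$, that $\bA^\top\bb_\perp=\mathbf 0$, and that $\|\bA\bu\|\geq\sigma\|\bu\|$ for $\bu\in\ran(\bA^\top)$.

{\it Preliminary}. The next lemma describes one step with current error $\bu$, when the right-hand side is off by $\bw$.

\begin{lemma}\label{step}
Let $\bS$ be a random matrix with $m$ rows such that $\E[\bS\bS^\top]=\bI$ and $\|\bA^\top\bS\|^2\leq\lambda$. Let $0<\alpha<2/\lambda$ and $\eta=1-\alpha(2-\alpha\lambda)\sigma^2$. For all $\bu\in\ran(\bA^\top)$ and $\bw\in\R^m$,
$$\E\|\bu-\alpha\bA^\top\bS\bS^\top(\bA\bu+\bw)\|^2\leq Q(\bu,\bw):=\eta\|\bu\|^2-2\alpha(1-\alpha\lambda)\bw^\top\bA\bu+\alpha^2\lambda\|\bw\|^2.$$
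In particular, $Q(\bu,\bw)\geq0$, and the choice $\bw=\mathbf 0$ shows that $\eta\geq0$.
\end{lemma}

\begin{proof}
Every $\by\in\R^m$ satisfies
\begin{equation}\label{moment}
\E\|\bA^\top\bS\bS^\top\by\|^2\leq\lambda\,\E\|\bS^\top\by\|^2=\lambda\|\by\|^2.
\end{equation}
Hence, for $\by=\bA\bu+\bw$,
\begin{align*}
\E\|\bu-\alpha\bA^\top\bS\bS^\top\by\|^2
&\leq\|\bu\|^2-2\alpha\by^\top\bA\bu+\alpha^2\lambda\|\by\|^2\\
&=\|\bu\|^2-\alpha(2-\alpha\lambda)\|\bA\bu\|^2-2\alpha(1-\alpha\lambda)\bw^\top\bA\bu+\alpha^2\lambda\|\bw\|^2.
\end{align*}
Now use $\alpha(2-\alpha\lambda)>0$ and $\|\bA\bu\|\geq\sigma\|\bu\|$.
\end{proof}

\section{The extended block row sampling iterative algorithm}\label{ext}

Let $\bS$ and $\bT$ be random matrices with $m$ and $n$ rows, respectively, such that
$$\E[\bS\bS^\top]=\bI,\qquad \E[\bT\bT^\top]=\bI,\qquad \|\bA^\top\bS\|^2\leq\lambda_\rr,\qquad \|\bA\bT\|^2\leq\lambda_\rc.$$
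Their distributions are otherwise arbitrary, and their numbers of columns may be random. The least admissible constants $\lambda_\rr$ and $\lambda_\rc$ are called $\lambda_{\max}^{\rr}$ and $\lambda_{\max}^{\rc}$ in \cite{ds}. Let $\bS_1,\bT_1,\bS_2,\bT_2,\ldots$ be mutually independent copies of $\bS$ and $\bT$. The EBRSI algorithm computes
\begin{align}
\bz^k&=\bz^{k-1}-\alpha_\rc\bA\bT_k\bT_k^\top\bA^\top\bz^{k-1},\label{z}\\
\bx^k&=\bx^{k-1}-\alpha_\rr\bA^\top\bS_k\bS_k^\top(\bA\bx^{k-1}-\bb+\bz^k).\label{x}
\end{align}
Its rate is expressed through
$$\eta_\rr=1-\alpha_\rr(2-\alpha_\rr\lambda_\rr)\sigma^2,\qquad \eta_\rc=1-\alpha_\rc(2-\alpha_\rc\lambda_\rc)\sigma^2.$$
We first prove the theorem of Du and Sun as they state it, and then sharpen it.

\begin{theorem}[{\cite[Theorem 11]{ds}}]\label{main}
Let $0<\alpha_\rr<2/\lambda_\rr$ and $0<\alpha_\rc<2/\lambda_\rc$, and start the {\rm EBRSI} algorithm from any $\bx^0\in\R^n$ and $\bz^0\in\bb+\ran(\bA)$. Then, for every $\ve>0$ and $k\geq1$,
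\begin{align*}
\E\|\bx^k-\bx_\star^0\|^2&\leq(1+\ve)^k\eta_\rr^k\|\bx^0-\bx_\star^0\|^2\\
&\quad+(1+1/\ve)\alpha_\rr^2\lambda_\rr\|\bz^0-\bb_\perp\|^2\sum_{i=0}^{k-1}\eta_\rc^{k-i}(1+\ve)^i\eta_\rr^i.
\end{align*}
\end{theorem}

\begin{proof}
Put $\be^k=\bx^k-\bx_\star^0$ and $\bw^k=\bz^k-\bb_\perp$. Since $\bA^\top\bb_\perp=\mathbf 0$ and $\bb=\bA\bx_\star^0+\bb_\perp$,
$$\bw^k=\bw^{k-1}-\alpha_\rc\bA\bT_k\bT_k^\top\bA^\top\bw^{k-1},\qquad
\be^k=\be^{k-1}-\alpha_\rr\bA^\top\bS_k\bS_k^\top(\bA\be^{k-1}+\bw^k).$$
These sequences start at $\bw^0=\bz^0-\bb+\bA\bA^\dag\bb\in\ran(\bA)$ and $\be^0=\bA^\dag(\bA\bx^0-\bb)\in\ran(\bA^\top)$, and their increments lie in the same subspaces. Moreover, $\bT_k$ is independent of $\bw^{k-1}$, and $\bS_k$ is independent of $(\be^{k-1},\bw^k)$. So Lemma \ref{step} applies to the first recursion, with $(\bA^\top,\bT_k,\alpha_\rc,\lambda_\rc)$ and zero perturbation, and to the second, with $(\bA,\bS_k,\alpha_\rr,\lambda_\rr)$. With $Q$ denoting the form of the second application, we get
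\begin{equation}\label{both}
\E\|\bw^k\|^2\leq\eta_\rc\,\E\|\bw^{k-1}\|^2\leq\cdots\leq\eta_\rc^k\|\bw^0\|^2,\qquad \E\|\be^k\|^2\leq\E\,Q(\be^{k-1},\bw^k).
\end{equation}
Because $Q\geq0$ on $\ran(\bA^\top)\times\R^m$, we have there
\begin{equation}\label{cancel}
Q(\bu,\bw)\leq Q(\bu,\bw)+\ve\,Q(\bu,-\bw/\ve)=(1+\ve)\eta_\rr\|\bu\|^2+(1+1/\ve)\alpha_\rr^2\lambda_\rr\|\bw\|^2.
\end{equation}
Therefore
$$\E\|\be^k\|^2\leq(1+\ve)\eta_\rr\,\E\|\be^{k-1}\|^2+(1+1/\ve)\alpha_\rr^2\lambda_\rr\eta_\rc^k\|\bw^0\|^2,$$
and the claim follows by induction on $k$.
\end{proof}

\begin{remark}
Both $\eta_\rr$ and $\eta_\rc$ lie in $[0,1)$, so any $\ve$ with $(1+\ve)\eta_\rr<1$ gives linear convergence. Each of the two steps of the proof corresponds to a special case of the statement. For a consistent system, $\bz^0=\mathbf 0$, $k=1$ and $\ve\to0$, Theorem \ref{main} is Lemma \ref{step} with $\bw=\mathbf 0$. For the scalars $\bA=\bS=\bT=1$ and $\bb=0$, with $\lambda_\rr=\lambda_\rc=1$ and $k=1$, it reads
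$$(s+t)^2\leq(1+\ve)s^2+(1+1/\ve)t^2,\qquad s=(1-\alpha_\rr)\bx^0,\quad t=-\alpha_\rr(1-\alpha_\rc)\bz^0,$$
which is Young's inequality, the scalar case of \eqref{cancel}. Every proof of the theorem must therefore establish at least these two facts.
\end{remark}

The cross term of $Q$ carries the factor $1-\alpha_\rr\lambda_\rr$. This information is lost when the error is split by the triangle inequality, and keeping it improves the rate.

\begin{theorem}\label{sharp}
In the setting of Theorem \ref{main}, let $\rho=\eta_\rr+\ve(1-\alpha_\rr\lambda_\rr)^2$. Then
$$\E\|\bx^k-\bx_\star^0\|^2\leq\rho^k\|\bx^0-\bx_\star^0\|^2+(1+1/\ve)\alpha_\rr^2\lambda_\rr\|\bz^0-\bb_\perp\|^2\sum_{i=0}^{k-1}\eta_\rc^{k-i}\rho^i.$$
Moreover, $\rho\leq(1+\ve)\eta_\rr$, with equality only if $\lambda_\rr=\sigma^2$.
\end{theorem}

\begin{proof}
Jensen's inequality and \eqref{moment} give $\|\bA^\top\bw\|^2=\|\E[\bA^\top\bS\bS^\top\bw]\|^2\leq\lambda_\rr\|\bw\|^2$ for all $\bw$. By Young's inequality,
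$$-2\alpha_\rr(1-\alpha_\rr\lambda_\rr)\bu^\top\bA^\top\bw\leq\ve(1-\alpha_\rr\lambda_\rr)^2\|\bu\|^2+\alpha_\rr^2\lambda_\rr\|\bw\|^2/\ve.$$
Thus $Q(\bu,\bw)\leq\rho\|\bu\|^2+(1+1/\ve)\alpha_\rr^2\lambda_\rr\|\bw\|^2$, and we use this in place of \eqref{cancel}. The bound on $\|\bA^\top\bw\|$ also shows that $\sigma^2\leq\lambda_\rr$. The last assertion now follows from the identity
$$(1+\ve)\eta_\rr-\rho=\ve\alpha_\rr(2-\alpha_\rr\lambda_\rr)(\lambda_\rr-\sigma^2).$$
\end{proof}

\begin{remark}
For $\alpha_\rr=1/\lambda_\rr$ the cross term of $Q$ vanishes, as in \cite{sltw}. Then \eqref{both} by itself gives
\begin{equation}\label{free}
\E\|\bx^k-\bx_\star^0\|^2\leq\eta_\rr^k\|\bx^0-\bx_\star^0\|^2+\frac{\|\bz^0-\bb_\perp\|^2}{\lambda_\rr}\sum_{i=0}^{k-1}\eta_\rc^{k-i}\eta_\rr^i.
\end{equation}
\end{remark}

\subsection{The randomized extended Kaczmarz algorithm}

Suppose that the rows $\bA_{i,:}$ and the columns $\bA_{:,j}$ are all nonzero, and let $F$ be the Frobenius norm of $\bA$. Take $\bS=F\,\bI_{:,i}/\|\bA_{i,:}\|$ with probability $\|\bA_{i,:}\|^2/F^2$, and $\bT=F\,\bI_{:,j}/\|\bA_{:,j}\|$ with probability $\|\bA_{:,j}\|^2/F^2$. Then $\lambda_\rr=\lambda_\rc=F^2$ is admissible, and the stepsizes $\alpha_\rr=\alpha_\rc=1/F^2$ give the REK algorithm. Inequality \eqref{free} becomes
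$$\E\|\bx^k-\bx_\star^0\|^2\leq\left(1-\frac{\sigma^2}{F^2}\right)^k\left(\|\bx^0-\bx_\star^0\|^2+\frac{k\|\bz^0-\bb_\perp\|^2}{F^2}\right).$$
This is the tight bound of Du \cite{du}, whose proof relies on each step being an orthogonal projection. That property is not used here.

\subsection{The extended block Gaussian sampling algorithm}\label{gauss}

The hypothesis $\|\bA^\top\bS\|^2\leq\lambda$ entered only through the inequality $\E\|\bA^\top\bS\bS^\top\by\|^2\leq\lambda\|\by\|^2$. Hence Theorems \ref{main} and \ref{sharp} remain true with
$$\lambda_\rr=\|\E[\bS\bS^\top\bA\bA^\top\bS\bS^\top]\|,\qquad\lambda_\rc=\|\E[\bT\bT^\top\bA^\top\bA\bT\bT^\top]\|,$$
whenever these expectations are finite. By \eqref{moment}, these constants never exceed those of \cite{ds}. Han and Xie \cite{hx} used them for algorithms with a single sequence. They also record \cite[Lemma 2.1]{hx} that an $m\times p$ matrix $\bG$ with independent standard normal entries satisfies
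$$\E[\bG\bG^\top\bA\bA^\top\bG\bG^\top]=(p^2+p)\bA\bA^\top+pF^2\bI.$$
So if $\bS$ and $\bT$ have $p$ columns and independent $N(0,1/p)$ entries, both theorems hold with $\lambda_\rr=\lambda_\rc=(1+1/p)\|\bA\|^2+F^2/p$. For this sampling, $\lambda_{\max}^{\rr}$ and $\lambda_{\max}^{\rc}$ are infinite.

\section{The block row and block column sampling iterative algorithms}\label{plain}

For completeness, we recover the remaining main results of \cite{ds}. None of them was used above.

\subsection{Block row sampling}

This algorithm is \eqref{x} with $\bz^k$ deleted. Its error obeys the recursion for $\be^k$ with $\bw^k$ replaced by $-\bb_\perp$. The cross term of $Q$ then vanishes, because $\bA^\top\bb_\perp=\mathbf 0$. For $0<\alpha_\rr<2/\lambda_\rr$, Lemma \ref{step} gives
$$\E\|\bx^k-\bx_\star^0\|^2\leq\eta_\rr^k\|\bx^0-\bx_\star^0\|^2+\alpha_\rr^2\lambda_\rr\|\bb_\perp\|^2\,\frac{1-\eta_\rr^k}{1-\eta_\rr}.$$
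When $\bb_\perp=\mathbf 0$, this is \cite[Theorem 5]{ds}. Otherwise it bounds the convergence horizon.

Theorem 6 of \cite{ds} expresses the horizon through $\gamma=\E\|\bA^\top\bS\bS^\top\bb_\perp\|^2$ instead. To obtain that form we apply Young's inequality, as Du and Sun do. For $\by=\bA\bu-\bb_\perp$, it combines with \eqref{moment} to give
$$\E\|\bA^\top\bS\bS^\top\by\|^2\leq(1+\ve)\lambda_\rr\|\bA\bu\|^2+(1+1/\ve)\gamma.$$
Let $0<\alpha_\rr<2/((1+\ve)\lambda_\rr)$ and $\eta_\ve=1-\alpha_\rr(2-\alpha_\rr(1+\ve)\lambda_\rr)\sigma^2$, so that $\eta_\rr\leq\eta_\ve<1$. Since $\by^\top\bA\bu=\|\bA\bu\|^2$, the expansion in Lemma \ref{step} now ends in the bound $\eta_\ve\|\bu\|^2+(1+1/\ve)\alpha_\rr^2\gamma$. By induction,
$$\E\|\bx^k-\bx_\star^0\|^2\leq\eta_\ve^k\|\bx^0-\bx_\star^0\|^2+(1+1/\ve)\alpha_\rr^2\gamma\,\frac{1-\eta_\ve^k}{1-\eta_\ve},$$
which is \cite[Theorem 6]{ds}.

\subsection{Block column sampling}\label{col}

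This algorithm starts from any $\bv^0\in\R^n$ and computes
\begin{equation}\label{v}
\bv^k=\bv^{k-1}-\alpha_\rc\bT_k\bT_k^\top\bA^\top(\bA\bv^{k-1}-\bb).
\end{equation}
Multiplying by $\bA$ shows that the residual $\bz^k=\bb-\bA\bv^k\in\bb+\ran(\bA)$ satisfies \eqref{z}. For single columns, this relation is due to Dumitrescu \cite{dum}. Here $\bw^k=\bA(\bA^\dag\bb-\bv^k)$, so for $0<\alpha_\rc<2/\lambda_\rc$ the first half of \eqref{both} reads
$$\E\|\bA(\bv^k-\bA^\dag\bb)\|^2\leq\eta_\rc^k\|\bA(\bv^0-\bA^\dag\bb)\|^2.$$
This is \cite[Theorem 7]{ds}.

\section{Concluding remarks}\label{end}

The proof in \cite{ds} is already elementary, so the gain here lies in the number of steps. One expansion replaces three mean square estimates, the auxiliary iterate disappears, and the theorem for consistent systems becomes a consequence rather than a prerequisite. Because the expansion keeps the cross term, it yields both the general theorem of \cite{ds} and the tight REK bound of \cite{du}.

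\appendix

\section{Extended block column and row sampling iterative algorithm}\label{app}

The appendix of \cite{ds} studies the algorithm that couples \eqref{v} with
$$\bx^k=\bx^{k-1}-\alpha_\rr\bA^\top\bS_k\bS_k^\top\bA(\bx^{k-1}-\bv^k).$$
With $\bz^k=\bb-\bA\bv^k$ as in Section \ref{col}, we have $\bA(\bx^{k-1}-\bv^k)=\bA\bx^{k-1}-\bb+\bz^k$, so the pair $(\bz^k,\bx^k)$ satisfies \eqref{z} and \eqref{x}. Theorems \ref{main} and \ref{sharp} therefore hold for this algorithm, with $\|\bz^0-\bb_\perp\|=\|\bA(\bv^0-\bA^\dag\bb)\|$. The first of these two statements is \cite[Theorem 15]{ds}.

\end{document}
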